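# When Is the Optimal Contrast Smoother than the Optimal Q-Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a premise of advantage learning in infinite horizons, namely that the optimal contrast function is smoother than the optimal Q-function. Unstable dynamics can make the Q-function rough even when the reward is smooth. We ask which dynamics allow the contrast to cancel this roughness, for at least one reward. For invertible linear systems with finitely many actions, we settle the question in every dimension in the regime where the Q-function has smoothness below one. The answer is arithmetic. In the system $S_{t+1}=\lambda S_t+A_t$ with discount factor $\gamma>1/|\lambda|$, cancellation is possible if and only if $|\lambda|$ is a Pisot number. At the golden ratio, the contrast can gain a full derivative. If an additive noise may be chosen along with the reward, cancellation is possible if and only if $\lambda$ is algebraic. For almost every linear system, no reward and no noise produce it. We also prove that it is impossible in generic nonlinear systems with a small time step.

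## 1 Introduction

Reinforcement learning (RL) seeks a policy that maximizes the cumulative reward in an unknown environment. Q-learning does so by estimating the optimal Q-function. The optimal policy, however, depends only on the differences of this function across actions, known as the optimal contrast. Advantage learning, or A-learning, estimates the contrast directly (Murphy, 2003; Robins, 2004). In single-stage problems, it is well understood that this pays off when the contrast is smoother than the outcome regression (see e.g., Kennedy et al., 2024).

This paper is motivated by Shi et al. (2022), who carried that idea to offline RL in infinite horizons. They assume that the optimal Q-function is $p$-smooth and that the optimal contrast is $p^*$-smooth with $p^*>p$. The benchmark rate of Stone (1982) then improves from $n^{-p/(2p+d)}$ to $n^{-p^*/(2p^*+d)}$, where $n$ is the sample size and $d$ is the state dimension. They support the assumption with two examples. In both, the reward or the transition density has a rough additive term that is free of the action. Their Section 8.3 notes that deterministic simulators fall outside this description. This raises a basic question. *When the action works by moving the state, can the optimal contrast be smoother than the optimal Q-function?*

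Two lines of research are closest to this question. The first gives conditions under which the contrast depends on fewer coordinates than the Q-function, for instance because part of the state is exogenous and enters the reward additively (Dietterich et al., 2018; Cao and Zhou, 2024). The second bounds the Hölder exponent of a value function from below (Wang et al., 2023; Harder and Peitz, 2024; Wang et al., 2026). In particular, Wang et al. (2023) obtained the exponent $\log(1/\gamma)/\log\lambda$ when nearby trajectories separate like $\lambda^t$, and showed by example that it is sharp. To our knowledge, no earlier work gives a necessary condition on the dynamics for the contrast to be smoother than the Q-function.

We make three contributions. First, for deterministic linear systems, we characterize when the contrast can cancel the roughness caused by instability, and we identify the resulting exponents (Theorem 1 and Corollary 1). This reveals a mechanism that operates in controllable systems, where no coordinate is exogenous. Second, we obtain the corresponding characterization under arbitrary additive noise (Theorem 2). Third, we show that generic nonlinear systems with a small time step admit no cancellation (Theorem 3). With three actions, this holds at every order of smoothness, whatever Feller kernel is applied after the action. Each impossibility result covers all rewards at once, including rewards tailored to the dynamics.

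Our proofs borrow several classical ideas. Functions with smoother differences were studied, without dynamics, by Balcerzak et al. (1997) and Keleti (1998). The two-sided series behind Theorem 1 is a standard tool for Weierstrass-type functions (Kaplan et al., 1984). Corollary 1 uses the arithmetic of Pisot (1938), which plays a similar role for self-similar tilings (Solomyak, 1997). Theorem 3 is a regularity theorem in the spirit of Livšic (1972). Its proof combines a norm inequality of the type due to Ionescu Tulcea and Marinescu (1950) with a genericity argument of the type due to Lobry (1972). See DeWitt and Dolgopyat (2025) for related estimates for random diffeomorphisms.

Section 2 formulates the problem, and Section 3 presents two examples and explains the difficulty. Section 4 states our results, and Section 5 discusses their scope. The main proofs are collected in Appendix A.

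## 2 Preliminaries

### 2.1 Problem formulation

Consider a Markov decision process with action space $\{0,1,\dots,m\}$, where $m\ge1$, and discount factor $0<\gamma<1$. The state space is $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write
$$P_af(s)=\mathrm E\{f(S_{t+1})\mid S_t=s,A_t=a\}.$$
Throughout, each $P_a$ is Feller, meaning that it preserves bounded continuous functions. The mean rewards $r_a$ are bounded and continuous.

The optimal value $V$ and the optimal Q-functions $Q_a$ form the unique bounded solution of the Bellman optimality equation
$$Q_a=r_a+\gamma P_aV,\qquad V=\max_aQ_a .$$
They are continuous. With action $0$ as the control arm, the optimal contrast is $\tau_a=Q_a-Q_0$.

### 2.2 The smoothness gap

Write $\beta=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. The class $\Lambda(\beta)$ of $\beta$-smooth functions consists of those $f$ with bounded derivatives of orders $0,\dots,k$ and
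$$[f]_\beta=\sup_{s\ne s'}\frac{|D^kf(s)-D^kf(s')|}{|s-s'|^\alpha}<\infty .$$
Derivatives are measured in the operator norm. Let $\operatorname{sm}(f)=\sup\{\beta:f\in\Lambda(\beta)\}$, with $\sup\emptyset=0$, and define
$$p=\min_a\operatorname{sm}(Q_a),\qquad p^*=\min_a\operatorname{sm}(\tau_a),\qquad p_r=\min_a\operatorname{sm}(r_a).$$
We always have $p^*\ge p$. We say that there is a **gap** if
$$p<\bar p:=\min(p^*,p_r,1).$$

Each of the three terms has a purpose. The inequality $p<p^*$ is the premise of Shi et al. (2022). The inequality $p<p_r$ says that the roughness is created by the dynamics, so it sets aside the single-stage case of a rough baseline reward. The inequality $p<1$ separates the effect of instability from the kinks created by maximizing over actions. We return to this last restriction in Section 5.1.

**Lemma 1.** *Let $0<\beta\le1$.*

*(i) If all $r_a$ and $\tau_a$ belong to $\Lambda(\beta)$, then so do $V-Q_a$ and $\phi_a:=V-\gamma P_aV$, for every $a$.*

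*(ii) Let $V$ be any bounded continuous function such that $V-\gamma P_aV\in\Lambda(\beta)$ for every $a$. Let $\tau_0=0$ and let $\tau_1,\dots,\tau_m\in\Lambda(\beta)$ be arbitrary. Then there are rewards in $\Lambda(\beta)$ with optimal value $V$ and optimal contrasts $\tau_a$.*

Part (i) follows from the identities
$$V-Q_a=\max_{a'}\tau_{a'}-\tau_a,\qquad V-\gamma P_aV=r_a+\max_{a'}\tau_{a'}-\tau_a.$$
For part (ii), define $r_a$ by the second identity and substitute it into the Bellman equation. Part (i) also shows that $\min(p,\bar p)=\min\{\operatorname{sm}(V),\bar p\}$.

## 3 Contrast versus Q-function

### 3.1 A thought experiment

Let $S_{t+1}=\lambda S_t+A_t$ with $A_t\in\{0,1\}$ and $\gamma\lambda>1$. Take the reward $\cos(2\pi s)$, minus a treatment cost so large that action $0$ is always optimal. Then $Q_0$ is the Weierstrass function
$$Q_0(s)=\sum_{k\ge0}\gamma^k\cos(2\pi\lambda^ks),$$
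and $p=\log(1/\gamma)/\log\lambda<1$. Up to an additive constant,
$$\tau_1(s)=\sum_{k\ge0}\gamma^{k+1}\{\cos(2\pi\lambda^{k+1}s+2\pi\lambda^k)-\cos(2\pi\lambda^{k+1}s)\}.$$
The $k$th term has amplitude of order $\gamma^k\langle\lambda^k\rangle$, where $\langle x\rangle$ denotes the distance from $x$ to the nearest integer.

**Example 1 (An exogenous feature).** If $\lambda=2$, every term vanishes and $p^*=\infty$. The reward depends on the state only through its fractional part, which the action cannot change.

**Example 2 (The golden ratio).** If $\lambda=(1+\sqrt5)/2$, then $\lambda^k+(-1/\lambda)^k$ is an integer. Hence $\langle\lambda^k\rangle=\lambda^{-k}$ for $k\ge2$, and $p^*=p+1$. The action now affects future rewards. Its effect on them fades exponentially, although its effect on the state grows exponentially. For $\gamma=0.9$, the two benchmark rates are about $n^{-0.15}$ and $n^{-0.35}$.

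### 3.2 The challenge

This calculation concerns one reward, and its failure for a given $\lambda$ says nothing about other rewards. A bounded smooth reward need not have a Fourier series, and its optimal policy may switch actions in a complicated way. Nor does a smooth difference $V(\cdot+1)-V$ force $V$ to be smooth, as any rough periodic function shows. We shall use the Bellman equation to turn one smooth difference into infinitely many, and then study the group that they generate.

## 4 Theoretical findings

Theorem 1 treats deterministic linear systems, Theorem 2 allows arbitrary noise, and Theorem 3 treats nonlinear systems.

### 4.1 Deterministic linear systems

We work with two conditions.

**(C1)** The state space is $\mathbb R^d$ and $S_{t+1}=MS_t+b_{A_t}+\zeta_t$. Here $M$ is invertible, $b_0=0$, and the $\zeta_t$ are i.i.d., each independent of the states and actions up to time $t$.

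**(C2)** There is no noise, that is, $\zeta_t=0$.

As usual, an eigenvalue of $M$ is *uncontrollable* if it has a left eigenvector $\ell\in\mathbb C^d$ with $\ell^\top b_a=0$ for all $a$. Otherwise it is *controllable*.

Unstable linear systems are compatible with stationary data once episodes are restarted. Suppose that, with probability $\varepsilon$ at each step, the state is redrawn from a fixed law. The chain is then uniformly ergodic under every stationary policy. Up to a common constant, its Q-functions are those of the original system with discount factor $\gamma(1-\varepsilon)$, so our results apply.

For a frequency $\xi\in\mathbb R^d\setminus\{0\}$, define
$$\mu(\xi)=\lim_{k\to\infty}|(M^\top)^k\xi|^{1/k},\qquad \rho(\xi)=\limsup_{k\to\infty}\max_a\langle\xi^\top M^kb_a\rangle^{1/k}.$$
The first quantity measures the sensitivity of the feature $\cos(2\pi\xi^\top S_k)$ to the initial state. The second measures how fast this feature forgets the initial action. We call $\xi$ **resonant** if $\mu(\xi)>1/\gamma$ and $\rho(\xi)<1$. In that case, put
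$$p(\xi)=\frac{\log(1/\gamma)}{\log\mu(\xi)},\qquad p^*(\xi)=p(\xi)+\frac{\log\{1/\rho(\xi)\}}{\log\mu(\xi)},$$
with $p^*(\xi)=\infty$ if $\rho(\xi)=0$.

**Theorem 1.** *Under (C1) and (C2), some reward has a gap if and only if a resonant frequency exists. More precisely:*

*(a) If $\xi$ is resonant, the infinitely smooth reward $r_a(s)=\cos(2\pi\xi^\top s)-2(1-\gamma)^{-1}\mathbb I(a\ne0)$ has $p=p(\xi)$ and $p^*=p^*(\xi)$.*

*(b) For any reward with a gap, there is a resonant $\xi$ such that $p=p(\xi)$ and $\bar p\le p^*(\xi)$.*

Thus a single cosine achieves every gap that any reward achieves. The constant optimal policy in part (a) is only a convenience. By Lemma 1(ii), the same value function can be paired with any contrast in $\Lambda(\beta)$, using rewards in $\Lambda(\beta)$, whenever $\beta\le1$ and $\beta<p^*(\xi)$.

With two actions, resonance can be read from the spectrum. Recall that an algebraic integer is a root of a monic integer polynomial, and that its conjugates are the roots of its minimal polynomial. A *Pisot number* is a real algebraic integer greater than one whose other conjugates all have modulus less than one. Examples are the integers $2,3,\dots$ and the golden ratio.

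**Corollary 1.** *Suppose that (C1) and (C2) hold, that $m=1$, and that all eigenvalues of $M$ are controllable.*

*(a) Some reward has a gap if and only if there is an algebraic integer $\lambda$ with $\gamma|\lambda|>1$ such that $\lambda$ and all its conjugates of modulus at least one are eigenvalues of $M$.*

*(b) Let $d=1$ and $M=\lambda$. Some reward has a gap if and only if $\gamma|\lambda|>1$ and $|\lambda|$ is a Pisot number. In that case, let $\lambda_2$ be the largest modulus of the other conjugates, or $0$ if there are none. Every reward with a gap satisfies*
$$p=\frac{\log(1/\gamma)}{\log|\lambda|},\qquad \bar p-p\le\frac{\log(1/\lambda_2)}{\log|\lambda|},$$
*and a cosine reward makes $p^*-p$ equal to the last ratio.*

The phenomenon also occurs on compact state spaces. Take $M=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, let $b_1$ be a contracting eigenvector, and let $\xi=(1,0)^\top$ and $\gamma=0.9$. The process in Theorem 1(a) then descends to $\mathbb T^2$ and has $p^*=p+1$.

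### 4.2 Linear systems with arbitrary noise

Noise with a smooth density removes the roughness caused by instability. Discrete or degenerate noise need not do so. The next result shows that noise can even create gaps that are impossible without it.

**Theorem 2.** *Fix $M$, $b_1,\dots,b_m$ and $\gamma$ in (C1). The following statements are equivalent.*

*(a) Some noise distribution and some reward produce a gap.*

*(b) $M$ has an eigenvalue $\lambda$ with $\gamma|\lambda|>1$ that is uncontrollable or is an algebraic number.*

*When they hold, the noise can be taken bounded, the rewards can be taken in $\Lambda(1)$, and the contrasts can be prescribed arbitrarily in $\Lambda(1)$.*

The systems with an algebraic or uncontrollable eigenvalue lie in countably many zero sets of nonzero polynomials. Hence, for Lebesgue-almost every $(M,b_1,\dots,b_m)$,
$$p\ge\min(p^*,p_r,1)$$
holds simultaneously for all rewards, all noise distributions and all discount factors.

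To illustrate, take $\gamma=0.9$ in the scalar system of Section 3.1. The golden ratio admits a gap without noise. The slope $\lambda=3/2$ admits one only with noise. The slope $\lambda=\pi/2$ never admits one.

### 4.3 Nonlinear systems

Physical simulators advance a differential equation by a small time step $h$. Accordingly, let $X_0,\dots,X_m$ be $C^\infty$ vector fields on $\mathbb T^d$ and put
$$f_a(s)=s+hX_a(s).$$
Write $\operatorname{ad}_XY=(DY)X-(DX)Y$ for the Lie bracket. We use the following condition on a pair of vector fields $(X,Y)$.

**(C3)** At every $s\in\mathbb T^d$, the Jacobian matrices of the fields $\operatorname{ad}_X^jY$ and $\operatorname{ad}_Y^jX$, $j\ge1$, together span $\mathbb R^{d\times d}$.

**Theorem 3.** *Condition (C3) holds on an open and dense set of pairs in the $C^\infty$ topology. Moreover, there is an $h_0>0$, depending only on the vector fields, such that the following hold for all $0<h<h_0$, all $\gamma$ and all rewards.*

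*(a) Suppose that $(X_0,X_1)$ satisfies (C3) and that $S_{t+1}=f_{A_t}(S_t)$. Then there is no gap.*

*(b) Suppose that $m\ge2$, that $(X_1-X_0,X_2-X_0)$ satisfies (C3), and that $S_{t+1}\sim q_0(\cdot\,;f_{A_t}(S_t))$ for an arbitrary Feller kernel $q_0$. Let $\beta>0$. If all $\tau_a$ and $r_a-r_0$ belong to $\Lambda(\beta)$, then so do all $Q_a-r_a$. In particular, $p\ge\min(p^*,p_r)$.*

Part (b) places no restriction on the order of smoothness. The kernel $q_0$ may be deterministic and chaotic. It may also have a positive density that depends roughly on the state, as in Example 2 of Shi et al. (2022). In that example, the treatment effect is added to the density and the roughness cancels. Here the treatment moves the argument of the density, and a smooth contrast and reward contrast force a smooth continuation value.

One may instead apply the treatment after a rough drift. The following elementary result covers the scalar Gaussian model of this kind.

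**Proposition 1.** *Let $S_{t+1}=F(S_t)+A_tb(S_t)+\zeta_t$ on $\mathbb R$, with $A_t\in\{0,1\}$ and independent standard normal noise. Let $\beta>0$, and suppose that $F$ is continuous but is not $\beta$-smooth on any interval. If $b$, $r_1-r_0$ and $\tau_1$ belong to $\Lambda(\beta)$, then $\tau_1=r_1-r_0$.*

In this model, a smooth contrast therefore requires the myopic policy to be optimal.

## 5 Discussion

### 5.1 Smoothness beyond Lipschitz

The restriction $p<1$ cannot simply be dropped from Theorem 2. Take $S_{t+1}=\lambda S_t+A_t+\zeta_t$ with any $\lambda\ne0$ and with $\zeta_t$ uniform on $[0,1/3]$. Each $P_a$ then adds one derivative. Let $\phi(s)=\max\{\sin(2\pi s),0\}$, let $V$ be the bounded solution of $V=\phi+\gamma P_0V$, and set
$$r_0=0,\qquad r_1(s)=\sin(2\pi s)-\gamma(P_1-P_0)V(s).$$
Then $V$ is the optimal value and $\tau_1(s)=\sin(2\pi s)$.

Since $V\in\Lambda(1)$ and $P_1\phi=P_0\phi$, we have $(P_1-P_0)V=\gamma(P_1-P_0)P_0V\in\Lambda(3)$. On the other hand, the second derivative of $Q_0=\gamma P_0\phi+\gamma^2P_0^2V$ has jumps. Thus $p=2$, $p_r\ge3$ and $p^*=\infty$. Here the roughness comes from a decision boundary that repeats with the period of the treatment effect.

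### 5.2 Implications for advantage learning

The guarantees of Shi et al. (2022) assume $p^*>p$, and our results do not contradict them. They show that, when actions move the state, this assumption can be a strong structural restriction. In the setting of Theorem 3(b) with infinitely smooth rewards, $p=p^*$ and the two benchmark rates coincide. A benefit of A-learning there needs a different explanation, such as a contrast of small magnitude or robustness to misspecification.

Our results concern smoothness exponents and are not lower bounds on estimation risk. Theorem 3 requires a small time step and smooth vector fields, so it does not cover simulators with collisions. We do not know whether part (a) extends to generic pairs of diffeomorphisms far from the identity.

## A Proofs

The letter $C$ stands for a finite constant that may change between appearances. We write $\|\cdot\|$ for the supremum norm of a function or the operator norm of a matrix. Put $\Delta_uf(s)=f(s+u)-f(s)$ and $e(x)=\exp(2\pi i\operatorname{Re}x)$.

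*Trigonometric series.* Let $f(s)=\operatorname{Re}\sum_kc_ke(\xi_k^\top s)$, where $\sum_k|c_k|<\infty$, the vectors $\pm\xi_k$ are distinct, and $|\xi_k|\to\infty$. Then
$$\sum_k|c_k||\xi_k|^\beta<\infty\ \Longrightarrow\ f\in\Lambda(\beta)\ \Longrightarrow\ |c_k|=O(|\xi_k|^{-\beta}).\tag{1}$$
The first implication follows by summing the norms of the terms. For the second, take an integer $n>\beta$ and $u=\xi_k/(2|\xi_k|^2)$. Averaging $\Delta_u^nf(s)e(-\xi_k^\top s)$ over large cubes gives $2^{n-1}|c_k|\le\|\Delta_u^nf\|\le C|u|^\beta$.

*Linear algebra.* Under (C1), let $E_\mu$ be the real invariant subspace associated with the eigenvalues of modulus $\mu$. Then $\mu(\xi)$ is the largest $\mu$ such that $\xi$ is not orthogonal to $E_\mu$. Let
$$\mathcal C=\operatorname{span}\{M^kb_a:0\le k<d,\ 1\le a\le m\}.$$
This subspace is invariant, so it is the direct sum of the spaces $\mathcal C\cap E_\mu$. The uncontrollable eigenvalues are those of the map induced on $\mathbb R^d/\mathcal C$. Hence the generalized eigenspace of a controllable eigenvalue lies in the complexification of $\mathcal C$.

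Finally, suppose that $\phi_0\in\Lambda(\beta)$ with $\beta\le1$. For any noise distribution, the expansion $V=\sum_k\gamma^kP_0^k\phi_0$ gives
$$\|\Delta_uV\|\le[\phi_0]_\beta\sum_{k\ge0}\gamma^k|M^ku|^\beta.\tag{2}$$
Applying this with a small exponent shows that $V\in\Lambda(\beta_0)$ for some $0<\beta_0\le\beta$.

### A.1 Proof of Theorem 1

For part (a), let $V(s)=\sum_k\gamma^k\cos(2\pi\xi^\top M^ks)$. Then $V=r_0+\gamma P_0V$. Since $\|V\|\le(1-\gamma)^{-1}$, we have $r_a+\gamma P_aV<V$ for $a\ne0$. Thus $V=Q_0$ is the optimal value, and for $a\neq0$,
$$\tau_a(s)=-\frac2{1-\gamma}+\operatorname{Re}\sum_{k\ge0}\gamma^{k+1}\{e(\xi^\top M^kb_a)-1\}e(\xi^\top M^{k+1}s).$$
The vectors $\pm(M^\top)^k\xi$ are distinct, since otherwise they would form a bounded set. Their lengths are $\mu(\xi)^{k+o(k)}$. As $4\langle x\rangle\le|e(x)-1|\le2\pi\langle x\rangle$ for real $x$, (1) gives $p=p(\xi)$ and $p^*=p^*(\xi)$.

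We prove part (b) in three steps. Step 1 isolates the rough part of $V$, Step 2 shows that it is almost periodic, and Step 3 extracts a resonant frequency. By Lemma 1, $\operatorname{sm}(V)=p$, and for every $0<\beta<\bar p$,
$$\phi_0\in\Lambda(\beta),\qquad \Delta_{b_a}V=\gamma^{-1}(\phi_0-\phi_a)\circ M^{-1}\in\Lambda(\beta).\tag{3}$$

**Step 1.** Put $p_\mu=\log(1/\gamma)/\log\mu$ for $\mu>1$, and $p_\mu=\infty$ otherwise. By (2), $V$ is $\beta$-Hölder along $E_\mu$ for every $\beta<\min(p_\mu,\bar p)$. When $p_\mu<\bar p$ and $u\in E_\mu$, define
$$H_u(s)=\lim_{k\to\infty}\gamma^{-k}(\Delta_{M^{-k}u}V)(M^{-k}s).$$
Since $V=\phi_0+\gamma V\circ M$, consecutive terms of this sequence differ by $\gamma^{-k}(\Delta_{M^{-k}u}\phi_0)(M^{-k}s)$. This is bounded by $C\gamma^{-k}|M^{-k}u|^\beta$, which is summable for $p_\mu<\beta<\bar p$. The limit is therefore uniform, and $H_u$ is bounded and continuous. For such $\beta$,
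$$\|H_u-\Delta_uV\|\le C|u|^\beta.\tag{4}$$
The definition also gives
$$H_u(s)=\gamma^{-k}H_{M^{-k}u}(M^{-k}s),\qquad H_{nu}(s)=\sum_{j=0}^{n-1}H_u(s+ju).\tag{5}$$

If $H_u\equiv0$ for all $u\in E_\mu$, then (4) shows that $V$ is $\beta$-Hölder along $E_\mu$ for every $\beta<\bar p$. If some $H_u\not\equiv0$, then $\|\Delta_{M^{-k}u}V\|\sim\gamma^k\|H_u\|$, so the exponent of $V$ along $E_\mu$ is exactly $p_\mu$.

Because $p<\bar p$, the second case occurs for some $\mu$. Fix the largest such $\mu$, and fix $u\in E_\mu$ with $H_u\not\equiv0$. Then $p=p_\mu$ and $\mu>1/\gamma$. For $v\in E_{\mu'}$ with $\mu'>\mu$, maximality gives
$$\|\Delta_vH_u\|\le2\lim_k\gamma^{-k}\|\Delta_{M^{-k}v}V\|=2\|H_v\|=0.\tag{6}$$

Suppose that an eigenvalue of modulus $\mu$ is uncontrollable. Let $\xi$ be a nonzero real or imaginary part of the corresponding left eigenvector. Then $\mu(\xi)=\mu$ and $\rho(\xi)=0$, and we are done. We may thus assume that $E_\mu\subset\mathcal C$.

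**Step 2.** By (3)–(5), for $p<\beta<\bar p$,
$$\|\Delta_{M^kb_a}H_u\|=\gamma^{-k}\|\Delta_{b_a}H_{M^{-k}u}\|\le C\gamma^{-k}|M^{-k}u|^\beta.$$
The left-hand side is therefore $O(\rho^k)$ for every $\rho>\rho_0$, where $\rho_0=\gamma^{-1}\mu^{-\bar p}<1$.

Choose a smooth, compactly supported probability density $\psi$ such that $w=\psi*H_u\not\equiv0$. The function $w$ is Lipschitz. The function $\nu(t)=\|\Delta_tw\|$ is even and subadditive, and $\nu(t)\le\|\Delta_tH_u\|$.

Let $\Pi$ be the spectral projection onto $\bigoplus_{\mu'>\rho_0}E_{\mu'}$, and let $\mathcal F=\Pi\mathcal C$. For every $\rho>\rho_0$ we have $|M^k(I-\Pi)b_a|=O(\rho^k)$, and hence
$$\nu(M^k\Pi b_a)=O(\rho^k).\tag{7}$$

Fix $\rho\in(\rho_0,1)$ below the modulus of every eigenvalue of $M$ on $\mathcal F$. Select a basis of $\mathcal F$ among the vectors $M^j\Pi b_a$. Let $\mathcal L$ be the lattice it generates, with bounded fundamental domain $\Omega$. By (7) and subadditivity, $\nu(M^kz)\le C|z|\rho^k$ for all $z\in\mathcal L$.

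Given $v\in\mathcal F$ and integers $J>K\ge0$, define $z_k\in\mathcal L$ and $y_k\in\Omega$ by
$$M^{-J}v=z_J+y_J,\qquad My_{k+1}=z_k+y_k\quad(K\le k<J).$$
Then $v=\sum_{k=K}^JM^kz_k+M^Ky_K$, and the $z_k$ with $k<J$ are uniformly bounded. Consequently,
$$\nu(v-M^Ky_K)\le C|M^{-J}v|\rho^J+C\rho^K.$$
The first term tends to zero as $J\to\infty$. Thus every translate of $w$ by an element of $\mathcal F$ is within $C\rho^K$ of a translate by an element of the bounded set $M^K\Omega$. Since $w$ is Lipschitz and $K$ is arbitrary, these translates form a totally bounded set in the supremum norm.

**Step 3.** A bounded continuous function with totally bounded translates is almost periodic, and a nonzero almost periodic function has a nonzero Fourier–Bohr coefficient (Loomis, 1953). Choose $s_0$ with $w(s_0)\ne0$, and apply this to $v\mapsto w(s_0+v)$ on $\mathcal F$. We obtain a linear form $v\mapsto\xi^\top v$ on $\mathcal F$ such that $w(s_0+v)e(-\xi^\top v)$ has a nonzero mean $c$. Translation invariance of the mean gives
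$$|c|\,|e(\xi^\top t)-1|\le\nu(t)\qquad(t\in\mathcal F).\tag{8}$$

We claim that $\xi^\top u\ne0$. Otherwise, by (5), the corresponding coefficient of $\psi*H_{nu}$ would be $nc$. This is impossible, because (4) gives $\|H_{nu}\|\le2\|V\|+Cn^\beta=o(n)$.

By (6) and (8), $\xi$ vanishes on $\mathcal F\cap E_{\mu'}$ for $\mu'>\mu$. Extend $\xi$ to $\mathbb R^d$ so that it vanishes on $E_{\mu'}$ whenever $\mu'>\mu$ or $\mu'\le\rho_0$. Then $\mu(\xi)=\mu$ and $\xi^\top M^kb_a=\xi^\top M^k\Pi b_a$. By (7) and (8), $\rho(\xi)\le\rho_0$. Hence $\xi$ is resonant, $p(\xi)=p$ and $p^*(\xi)\ge\bar p$. ∎

### A.2 Proof of Corollary 1

We use two classical results. A power series with integer coefficients that extends meromorphically to a disc of radius greater than one is rational (Borel, 1894). By Fatou's lemma, it then equals $A/B$ for coprime integer polynomials with $B(0)=1$ (Salem, 1963, Chapter I).

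By controllability, $b_1,Mb_1,\dots,M^{d-1}b_1$ form a basis. Let $\xi$ be resonant and put $x_k=\xi^\top M^kb_1$. The vector $(x_k,\dots,x_{k+d-1})$ is a fixed invertible linear image of $(M^\top)^k\xi$, so $\limsup_k|x_k|^{1/k}=\mu(\xi)$. Therefore
$$\sum_kx_kz^k=\xi^\top(I-zM)^{-1}b_1$$
has a pole $1/\lambda$ with $|\lambda|=\mu(\xi)>1/\gamma$. All its poles are reciprocals of eigenvalues of $M$.

Let $n_k$ be an integer nearest to $x_k$. In the disc $|z|<1/\rho(\xi)$, the series $\sum_kn_kz^k$ extends meromorphically with the same poles. It thus equals $A/B$ as above. Since $B(1/\lambda)=0$ and $B(0)=1$, the number $\lambda$ is an algebraic integer. Each conjugate $\lambda'$ also gives a pole $1/\lambda'$ of $A/B$. Hence every conjugate with $|\lambda'|>\rho(\xi)$ is an eigenvalue of $M$. This proves necessity in (a), and it gives $\rho(\xi)\ge\lambda_2$ when $d=1$.

Conversely, let $\lambda$ be as in (a), and let $x_k$ be the sum of the $k$th powers of its conjugates of modulus at least one. This real sequence satisfies the recurrence given by the characteristic polynomial of $M$. Choose $\xi$ with $\xi^\top M^kb_1=x_k$ for $k<d$. By the Cayley–Hamilton theorem, the equality holds for all $k$, so $\mu(\xi)\ge|\lambda|$.

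The sum of the $k$th powers of all conjugates is an integer. For large $k$, $\langle x_k\rangle$ is therefore the absolute value of the sum over the conjugates inside the unit disc. Hence $\rho(\xi)$ is the largest modulus among those conjugates, or $0$ if there are none. Thus $\xi$ is resonant, with $\rho(\xi)=\lambda_2$ when $d=1$. Theorem 1 now gives both parts. ∎

### A.3 Proof of Theorem 2

#### Necessity

Suppose that every eigenvalue of modulus greater than $1/\gamma$ is controllable and transcendental. Fix any noise distribution, any reward and any $0<\beta<\bar p$. By Lemma 1, it suffices to show that $\operatorname{sm}(V)\ge\beta$.

Since $\beta<1$, (2) shows that $V$ is $\beta$-Hölder along $E_\mu$ for $\mu\le1/\gamma$. It remains to treat $E_+=\bigoplus_{\mu>1/\gamma}E_\mu$, which we may assume to be nonzero.

**Step 1.** Define $N(t)=[\Delta_tV]_\beta\in[0,\infty]$. This function is even and subadditive. With $B=M^{-1}$, the identity $V=\phi_0+\gamma P_0V$ gives
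$$\Delta_{Bb_a}V=\Delta_{Bb_a}\phi_0+\phi_0-\phi_a,\qquad \Delta_{Bt}V=\Delta_{Bt}\phi_0+\gamma P_0\Delta_tV.$$
Hence $N(Bb_a)<\infty$ and $N(Bt)\le2[\phi_0]_\beta+\gamma\|M\|^\beta N(t)$. It follows that, for some $\kappa\ge2$,
$$N(B^kb_a)\le C\kappa^k\qquad(k\ge1).$$

Split $\mathcal C=\mathcal F\oplus\mathcal F'$ into the invariant subspaces associated with transcendental and algebraic eigenvalues, respectively. Then $E_+\subset\mathcal F$. Every nonzero integer polynomial in $B$ is invertible on $\mathcal F$. Some nonzero integer polynomial $G_0$ has $G_0(B)=0$ on $\mathcal F'$, so that $G_0(B)\mathcal C=\mathcal F$. We can therefore select a basis $\{v_i\}$ of $\mathcal F$ among the vectors $G_0(B)B^kb_a$ with $1\le k\le d$.

For an integer polynomial $G(x)=\sum_kg_kx^k$, put $|G|_\kappa=\sum_k|g_k|\kappa^k$. This norm is submultiplicative, and subadditivity of $N$ gives
$$N(G(B)v_i)\le C|G|_\kappa.\tag{9}$$

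**Step 2.** Fix $\varepsilon>0$. We show that, for each $u\in\mathcal F$ with $|u|\le1$ and each $0<\delta\le1$, there is a $t$ with
$$|t-u|\le\delta,\qquad N(t)\le C\delta^{-\varepsilon},\tag{10}$$
where $C$ does not depend on $u$ or $\delta$.

Fix an integer $D$ with $\varepsilon(D/d^2-1)>1$. There are $(L+1)^D$ polynomials of degree less than $D$ with coefficients in $\{0,\dots,L\}$. Their values at $B$ lie in a cube of side $O(L)$ in $\mathbb R^{d\times d}$. By the pigeonhole principle, two of them have a nonzero difference $G$ with
$$|G|_\kappa=O(L),\qquad \|G(B)\|=O(L^{1-D/d^2}).$$
Let $T$ be the restriction of $G(B)$ to $\mathcal F$, which is invertible, and let $\eta=\|T\|$. For a large fixed $L$, we have $0<\eta<1$ and $|G|_\kappa\le\eta^{-\varepsilon}$.

Let $\mathcal L$ be the lattice generated by $\{v_i\}$, with bounded fundamental domain $\Omega$. Define $z_j\in\mathcal L$ and $y_j\in\Omega$ by
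$$u=z_0+y_0,\qquad T^{-1}y_j=z_{j+1}+y_{j+1}.$$
The $z_j$ are uniformly bounded. The vector $t=\sum_{j=0}^JT^jz_j$ satisfies $|t-u|=|T^Jy_J|\le C\eta^J$. By (9),
$$N(t)\le C\sum_{j=0}^J|G|_\kappa^j\le C\eta^{-\varepsilon J}.$$
Taking the smallest $J$ with $C\eta^J\le\delta$ proves (10).

**Step 3.** Recall that $V\in\Lambda(\beta_0)$, and take $\varepsilon<\beta_0$. For $u$ and $t$ as in (10),
$$\|\Delta_u^2V\|\le\|\Delta_u\Delta_tV\|+2\|\Delta_{u-t}V\|\le C\delta^{-\varepsilon}|u|^\beta+C\delta^{\beta_0}.$$
The choice $\delta=|u|^{\beta/\beta_0}$ gives $\|\Delta_u^2V\|\le C|u|^{\beta'}$ with $\beta'=\beta(1-\varepsilon/\beta_0)$. Since $V$ is bounded, this holds for all $u\in\mathcal F$.

Iterating the identity $2\Delta_uV=\Delta_{2u}V-\Delta_u^2V$ and using $\beta'<1$, we obtain
$$\|\Delta_uV\|\le\sum_{j\ge0}2^{-j-1}\|\Delta_{2^ju}^2V\|\le C|u|^{\beta'}.$$
Thus $V\in\Lambda(\beta')$. Letting $\varepsilon\to0$ proves necessity.

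#### Sufficiency

If $\lambda$ is uncontrollable, a nonzero real or imaginary part of its left eigenvector is resonant with $\rho(\xi)=0$. Theorem 1(a) and Lemma 1(ii) then give the claim without noise.

Suppose that $\lambda$ is algebraic, and put $\mu=|\lambda|$. Let $\ell$ be a left eigenvector, taken real if $\lambda$ is real. The coordinate $z=\ell^\top s$ ranges over $\mathbb R$ if $\lambda$ is real, and over $\mathbb C$ otherwise. It evolves by
$$z\mapsto\lambda z+c_a+\zeta,\qquad c_a=\ell^\top b_a.$$
Any bounded noise in this coordinate lifts to a bounded noise in $\mathbb R^d$. By Lemma 1(ii), it suffices to construct a bounded noise and a function $V(z)$ such that $\operatorname{sm}(V)<1$ and $V-\gamma P_aV\in\Lambda(1)$ for all $a$. We find frequencies that are nearly resonant for a long time, and let the noise remove them before the resonance ends.

**Step 1.** Let $\mathcal W$ be the span of $1,c_1,\dots,c_m$ over the field $\mathbb Q(\lambda)$. We claim that there is a constant $K$ with the following property. For every finite $Y\subset\mathcal W$ and all sufficiently large $J$, some integer $\omega$ satisfies
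$$2^J\le\omega\le K^J,\qquad \langle\operatorname{Re}(\omega\lambda^jy)\rangle\le\mu^{-J}\quad(y\in Y,\ 0\le j\le J).\tag{11}$$

Since $\lambda$ is algebraic, $\mathcal W$ has a finite basis $\theta_1,\dots,\theta_D$ over $\mathbb Q$. Choose an integer $q\ge2$ such that multiplication by $q\lambda$ has an integer matrix in this basis. Let $n_Y$ be a common denominator of the coordinates of the elements of $Y$. For $y\in Y$ and $0\le j\le J$, the number $n_Yq^J\lambda^jy$ has integer coordinates. Their absolute sum is at most $C_YK_1^J$, where $K_1\ge2$ does not depend on $Y$.

Put $L=\lceil C_Y(K_1\mu)^J\rceil$. Dirichlet's simultaneous approximation theorem gives an integer $1\le n\le L^D$ with $\langle n\operatorname{Re}\theta_i\rangle\le1/L$ for all $i$. For large $J$, the integer $\omega=nn_Yq^J$ satisfies (11) with $K=2q(K_1\mu)^D$.

**Step 2.** Choose $(J_n,\omega_n)$ inductively from (11), using $Y=\{c_1,\dots,c_m,y_1,\dots,y_{n-1}\}$, and set
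$$y_n=(4\omega_n\lambda^{J_n})^{-1}\in\mathcal W.$$
Let the $J_n$ increase so fast that
$$nJ_n\mu^{-J_n}\to0,\qquad J_n(K\mu)^{J_n}2^{-J_{n+1}}\le2^{-n}.\tag{12}$$
Take $\zeta=\sum_l\pm y_l$ with independent fair signs. This noise is bounded, and
$$\chi(x):=\mathrm E\,e(x\zeta)=\prod_l\cos\{2\pi\operatorname{Re}(xy_l)\}.$$
Put $x_{n,j}=\omega_n\lambda^j$ and $B_{n,j}=\prod_{0\le i<j}\chi(x_{n,i})$. Since $x_{n,J_n}y_n=1/4$, we have $B_{n,J_n+1}=0$.

In contrast, $B_{n,J_n}$ is bounded away from zero for large $n$. Indeed, its factors with $l=n$ have product at least $\prod_{i\ge1}\cos(\pi\mu^{-i}/2)>0$. Its remaining factors have product tending to one, because (11) and (12) give
$$\sum_{j<J_n}\sum_{l\ne n}\langle\operatorname{Re}(x_{n,j}y_l)\rangle\le nJ_n\mu^{-J_n}+J_n(K\mu)^{J_n}\sum_{l>n}2^{-J_l}\to0.$$

**Step 3.** Define
$$V_n(z)=\omega_n^{-1}\sum_{j=0}^{J_n}\gamma^jB_{n,j}e(x_{n,j}z),\qquad V=\operatorname{Re}\sum_{n\ge1}n^{-2}V_n.$$
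The operator $P_a$ sends $e(xz)$ to $\chi(x)e(xc_a)e(\lambda xz)$. Hence $V_n-\gamma P_0V_n=\omega_n^{-1}e(\omega_nz)$, which has Lipschitz constant $2\pi$. Also,
$$\gamma(P_a-P_0)V_n=\omega_n^{-1}\sum_{j<J_n}\gamma^{j+1}B_{n,j+1}\{e(x_{n,j}c_a)-1\}e(x_{n,j+1}z).$$
By (11), this function has Lipschitz constant at most $4\pi^2\sum_{j<J_n}\mu^{j+1-J_n}\le C$. Therefore $V-\gamma P_aV\in\Lambda(1)$ for every $a$.

By (12), the frequencies in $V$ have distinct moduli. Consider $x=x_{n,J_n}$, which satisfies $2^n\le|x|\le(K\mu)^{J_n}$. For large $n$, its coefficient is at least a constant multiple of
$$n^{-2}|x|^{-1}(\gamma\mu)^{J_n}\ge n^{-2}|x|^{-1+\sigma},\qquad \sigma=\frac{\log(\gamma\mu)}{\log(K\mu)}>0.$$
By (1), $\operatorname{sm}(V)\le1-\sigma<1$. ∎

### A.4 Proof of Theorem 3

Step 1 gives a regularity criterion, Step 2 verifies it under (C3), and Step 3 applies it. Step 4 proves that (C3) is generic.

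**Step 1.** Let $g_1,\dots,g_n$ be smooth maps of $\mathbb T^d$ such that
$$\max_s\min_i\|Dg_i(s)\|<1.\tag{13}$$
Let $\beta=k+\alpha>0$. We claim that a continuous function $U$ belongs to $\Lambda(\beta)$ whenever all the differences $U\circ g_i-U$ do.

Choose $\theta<1$ and a smooth partition of unity $\{\eta_i\}$ such that $\|Dg_i\|<\theta$ on the support of $\eta_i$. Put $Lu=\sum_i\eta_i\,(u\circ g_i)$. Then $\|Lu\|\le\|u\|$, and $\psi:=U-LU$ belongs to $\Lambda(\beta)$. For $u\in\Lambda(\beta)$, the chain rule gives
$$D^k(Lu)=\sum_i\eta_i\,(D^ku\circ g_i)(Dg_i,\dots,Dg_i)+R,$$
where $R$ involves only derivatives of $u$ of order less than $k$, with smooth coefficients.

If $\eta_i(s)>0$ and $s'$ is within a fixed small distance of $s$, then $|g_i(s)-g_i(s')|\le\theta|s-s'|$. The variation of $D^ku\circ g_i$ thus contributes at most $\theta^{k+\alpha}[u]_\beta$ to the Hölder quotient. The variation of the coefficients, the term $R$ and distant pairs $(s,s')$ contribute at most $C\|u\|_{C^k}$. The interpolation inequality $\|u\|_{C^k}\le\varepsilon[u]_\beta+C_\varepsilon\|u\|$ now yields
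$$[Lu]_\beta\le\theta'[u]_\beta+C\|u\|\qquad\text{for some }\theta'<1.$$

Take a smooth $u_0$ with $\|u_0-U\|\le\delta\le1$, and set $u_{j+1}=Lu_j+\psi$. Then $\|u_j-U\|\le\delta$ for all $j$, and
$$\limsup_j\,[u_j]_\beta\le\frac{C(\|U\|+1)+[\psi]_\beta}{1-\theta'}.$$
This bound does not depend on $\delta$. Hence $U$ is a uniform limit of functions that are bounded in $\Lambda(\beta)$, and the claim follows from the Arzelà–Ascoli theorem.

**Step 2.** Let $F_h$ and $G_h$ be diffeomorphisms, jointly smooth in $(h,s)$, that equal the identity at $h=0$ and have velocities $X$ and $Y$ there. Call a word in $F_h^{\pm1}$ and $G_h^{\pm1}$ *balanced* if its exponents sum to zero. Suppose that $(X,Y)$ satisfies (C3). We show that, for all small $h>0$, finitely many balanced words satisfy (13).

Let $\Phi^t$ and $\Psi^t$ be the flows of $X$ and $Y$. Let $\Gamma$ be the group generated by the maps
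$$\Phi^{-\sigma}\Phi^{-t}\Psi^t\Phi^\sigma\quad\text{and}\quad\Psi^{-\sigma}\Phi^{-t}\Psi^t\Psi^\sigma\qquad(\sigma,t\in\mathbb R).$$
Consider the curves $t\mapsto g_t\in\Gamma$ that are jointly smooth in $(t,s)$ and start at the identity. Their initial velocities form a vector space $\mathcal Z$, as one sees by composing and rescaling curves. It contains the pullbacks $(\Phi^\sigma)^*(Y-X)$ and $(\Psi^\sigma)^*(Y-X)$.

Fix $s$. The set $\{DZ(s):Z\in\mathcal Z\}$ is a linear subspace of $\mathbb R^{d\times d}$, so it is closed. Differentiating the pullbacks $j\ge1$ times at $\sigma=0$ shows that it contains $D(\operatorname{ad}_X^jY)(s)$ and $D(\operatorname{ad}_Y^jX)(s)$. By (C3), it contains $-I$. Some curve therefore has $Dg_t(s)=(1-t)I+O(t^2)$, and this matrix has norm less than one for small $t>0$. By compactness, finitely many elements of $\Gamma$ satisfy (13).

The convergence theorem for one-step schemes, applied to the flow and its variational equation, gives
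$$F_h^{\pm\lfloor t/h\rfloor}\to\Phi^{\pm t},\qquad G_h^{\pm\lfloor t/h\rfloor}\to\Psi^{\pm t}$$
in $C^1$ as $h\to0$. Each generator of $\Gamma$, and hence each element, is thus a $C^1$ limit of balanced words. Condition (13) is open in $C^1$, which proves the assertion.

**Step 3.** For small $h$, each $f_a$ is a diffeomorphism, and composition with it or its inverse preserves $\Lambda(\beta)$. Write $\equiv$ for equality modulo $\Lambda(\beta)$.

For (a), let $0<\beta<\bar p$. Lemma 1 gives $V\circ f_a\equiv\gamma^{-1}V$, and hence $V\circ f_a^{-1}\equiv\gamma V$. Thus $V\circ g\equiv V$ for every balanced word $g$ in $f_0$ and $f_1$. Steps 1 and 2 give $V\in\Lambda(\beta)$, so $p\ge\bar p$.

For (b), the function $U(x)=\gamma\int V(s')q_0(ds';x)$ is continuous, and $Q_a-r_a=U\circ f_a$. The hypothesis gives $U\circ f_a\equiv U\circ f_0$. Thus $U\circ g\equiv U$ for every word $g$ in $F_h=f_1\circ f_0^{-1}$ and $G_h=f_2\circ f_0^{-1}$. These maps have initial velocities $X_1-X_0$ and $X_2-X_0$. Steps 1 and 2 give $U\in\Lambda(\beta)$, as required.

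**Step 4.** By compactness, finitely many brackets suffice in (C3), so the condition is open.

For density, put $J=d^2+d$. Let $\mathcal P$ be the space of trigonometric polynomial vector fields of degree at most $J+1$. At any point $s$, it realizes every Taylor polynomial of degree $J+1$, because the functions $s'\mapsto\sin2\pi(s'_i-s_i)$ are local coordinates.

Fix $X$, a point $s$ with $v=X(s)\ne0$, and a matrix $\Sigma$ of unit Frobenius norm. We claim that the linear map
$$y\longmapsto\Big(\operatorname{tr}\{\Sigma^\top D(\operatorname{ad}_X^jy)(s)\}\Big)_{j=1}^J\tag{14}$$
sends $\mathcal P$ onto $\mathbb R^J$. Suppose that the Taylor expansion of $y$ at $s$ starts with a homogeneous polynomial $H$ of degree $j+1$. Then the entries before the $j$th vanish, and the $j$th equals $\operatorname{tr}(\Sigma^\top D\partial_v^jH)$. Since $v\ne0$, a suitable $H$ makes $\partial_v^jH$ any prescribed linear field, so this entry can be made nonzero. The claim follows by triangularity.

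Now fix $Y$ as well. Consider the triples $(s,\Sigma,y)$ with $X(s)\ne0$ for which all entries of (14), evaluated at $Y+y$, vanish. By the claim, they form a manifold of dimension
$$d+(d^2-1)+\dim\mathcal P-J<\dim\mathcal P.$$
Its projection to $\mathcal P$ has measure zero. Hence, for almost every $y$, the pair $(X,Y+y)$ has the spanning property wherever $X\ne0$.

By Fubini's theorem and symmetry, for almost every $(x,y)\in\mathcal P^2$, the pair $(X+x,Y+y)$ has the spanning property wherever one of its two fields is nonzero. A common zero imposes $2d$ independent equations, while $s$ has only $d$ coordinates. The same dimension count therefore excludes common zeros for almost every $(x,y)$. Thus arbitrarily small perturbations of $(X,Y)$ satisfy (C3). ∎

### A.5 Proof of Proposition 1

The function $U(y)=\mathrm EV(y+\zeta_0)$ is bounded and real analytic. Define
$$\psi_k(s)=U^{(k)}(F(s)+b(s))-U^{(k)}(F(s)).$$
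Then $\psi_0=\gamma^{-1}(\tau_1-r_1+r_0)$ belongs to $\Lambda(\beta)$.

Suppose that $\psi_{k-1}\in\Lambda(\beta)$ and that $\psi_k(s_0)\ne0$ for some $s_0$. Apply the implicit function theorem to the equation $U^{(k-1)}(y+t)-U^{(k-1)}(y)=z$, solving for $y$. Since $F$ is continuous, it coincides near $s_0$ with a smooth function of $(b,\psi_{k-1})$. It is then $\beta$-smooth on an interval, which is a contradiction.

By induction, $\psi_k\equiv0$ for all $k\ge1$. For each $s$, analyticity now gives $U(y+b(s))-U(y)=\psi_0(s)$ for all $y$. Since $U$ is bounded, $\psi_0(s)=0$. ∎
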